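# Control Functionals for Shifted Lattices and Nets: Exact Rates and the Need for Clustered Training Points

Claude

*Autonomous unpublished manuscript*

## Abstract

A control functional (CF) is an approximation to an integrand, fitted on a training set and subtracted before a Quasi-Monte Carlo (QMC) rule is applied. For randomly shifted rules and integrands in $H^\alpha([0,1]^d)$, $\alpha>d/2$, the error bounds of Oates and Girolami are at best $O(N^{-\alpha/d})$, and they deteriorate as the mesh ratio of the training set grows.

We determine the minimax root mean square error when the rule is a fixed, well-spread lattice (randomly shifted, with or without folding) or base-2 digital net (digitally shifted). The CF is fitted independently of the shift, using a fixed fraction of the $N$ evaluations. Deterministic training sets give the exact order $N^{-\alpha/d}$. Random training sets of mesh ratio at most $\rho$, for any $\rho$ above a constant, give the exact order
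$$N^{-\alpha/d}\max\big\{(N\rho^{2\alpha})^{-\alpha/(2\alpha+d)},\ N^{-1/2}\big\}.$$
The optimal randomised rate is therefore attainable, but only if the mesh ratio is allowed to grow at least like $N^{d/(4\alpha^2)}$. For $d\ge3$, independent uniform training points have the same rate as quasi-uniform ones. The lower bounds allow nonlinear and adaptive fitting, and the upper bounds come from explicit linear methods.

## 1 Introduction

Let $f$ belong to the Sobolev space $H^\alpha$ on $[0,1]^d$, where $\alpha>d/2$, and suppose that $I[f]:=\int f(x)\,dx$ must be estimated from $N$ evaluations. Oates and Girolami [17] spend $M$ of these on a training set $\mathbf u$, from which they build an approximation $f_M$. The other $n=N-M$ go to a QMC rule $Q$, and the estimator is
$$E[f]:=I[f_M]+Q[f-f_M]. \tag{1}$$
For shifted and folded rules, their bounds on the root mean square error (RMSE) are at best $O(N^{-\alpha/d})$. The bounds increase with the mesh ratio of $\mathbf u$, which leads them to use quasi-uniform training sets. General randomised algorithms have the optimal rate $N^{-\alpha/d-1/2}$ [2, 16].

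This leaves a factor $N^{-1/2}$ unaccounted for. A main motivation in [17] is to keep a basic QMC rule and let the CF do the remaining work. It is therefore natural to ask how much of this factor a better CF can recover. For lattices and digital nets, we show that the answer is governed by the mesh ratio, and that a large mesh ratio is necessary.

Earlier work on control variates for QMC includes [9]. For Monte Carlo sampling, CFs are developed in [18], and optimal rates for related estimators are established in [3, 15]. Lattice methods reach, or nearly reach, the optimal randomised rate when the lattice itself is random [13, 14, 22]. Independent uniform points are known to be rate-optimal both for integration and for $L_2$ approximation in Sobolev spaces [12]. The work closest to ours concerns parametric integration, where Heinrich and Sindambiwe [8] obtained optimal rates by multilevel sampling; see also [7]. There the sample points are unrestricted. We are not aware of earlier results that determine a randomised minimax rate as a function of the mesh ratio.

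The main contribution of this paper is such a rate for the estimator (1), given in Theorem 2. The lower bound rests on one observation. At points separated by a distance $r$, a smooth perturbation of bounded norm can imitate independent noise of size $r^\alpha$. Fitting a CF is then as hard as a noisy regression problem, even though $f$ is evaluated exactly. Only clustering the points reduces this noise. We also treat independent training points, arbitrary shifted point sets with periodic integrands, and the kernel interpolants used in [17].

## 2 Background

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2([0,1]^d)$. The symbol $|\cdot|$ denotes Euclidean length or the order of a multi-index. Put
$$a:=\frac{\alpha}{d},\qquad \theta:=\frac{\alpha}{2\alpha+d}=\frac{a}{2a+1},$$
and fix an integer $p\ge\alpha$. Unless stated otherwise, $n\le AM$ for a fixed constant $A$, and $M$ is sufficiently large. Constants in $\lesssim$ and $\asymp$ may depend on $d,\alpha,p,A$ and on the constant $\Lambda$ below.

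A finite set $\mathbf u$ has fill distance $h(\mathbf u):=\sup_x\min_{u\in\mathbf u}|x-u|$ and separation radius $q(\mathbf u):=\frac12\min_{u\ne u'}|u-u'|$. Its mesh ratio is $h(\mathbf u)/q(\mathbf u)$. We call training sets *quasi-uniform* if their mesh ratios stay bounded.

**Sobolev Spaces.** For non-integer $\alpha$ we use the Slobodeckij norm. Two standard facts are needed.

First, let $r\le1$, and let $g$ be smooth, supported on a set of volume $\omega$, with $|D^\beta g|\le Br^{-|\beta|}$ for $|\beta|\le p$. Interpolation between $L_2$ and $H^p$ gives
$$\|g\|_{H^\alpha}\lesssim B\,\omega^{1/2}r^{-\alpha}. \tag{2}$$

Second, partition the domain into cubes of side $s$. On each cube, let $Pf$ be the polynomial of coordinate degree less than $p$ that interpolates $f$ on a scaled copy of a fixed tensor grid. The Bramble–Hilbert lemma [6], summed over the cubes, gives
$$\|f-Pf\|\lesssim s^\alpha\|f\|_{H^\alpha}. \tag{3}$$

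Let $S_b$ be the $L_2$ projection onto such piecewise polynomials on cubes of side $b$, and let $\kappa_b$ be its kernel. By (3), $\|f-S_bf\|\lesssim b^\alpha\|f\|_{H^\alpha}$. The function $\kappa_b(\cdot,x)$ is supported in the cube containing $x$, and by scaling $\|\kappa_b(\cdot,x)\|^2\lesssim b^{-d}$.

**Quadrature Error Analysis.** Let $Q[g]:=n^{-1}\sum_{i=1}^n g(v^i)$, where each $v^i$ is uniformly distributed, and set
$$V(g):=\mathbb E\,(Q[g]-I[g])^2 .$$
This is a nonnegative quadratic form on $L_2$. In Theorems 1–3, the upper bounds need only the first of the following assumptions, and the lower bounds need only the second.

*Assumption 1:* Almost surely, every axis-parallel cube of side $n^{-1/d}$ contains at most $\Lambda$ of the $v^i$.

*Assumption 2:* The $v^i$ are obtained in one of three ways:

- a fixed $n$-point integration lattice is shifted, modulo 1, by a uniform random vector;
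- the same shift is followed by the folding $x_i\mapsto1-|2x_i-1|$;
- a fixed $n$-point digital net in base 2 is given a uniform random digital shift.

Both assumptions hold for lattices whose minimal distance on the torus is $\gtrsim n^{-1/d}$. They also hold for base-2 digital nets of bounded quality parameter, such as Sobol' nets. Shifted Halton points satisfy Assumption 1.

The Cauchy–Schwarz inequality, applied to the nonzero terms of $Q[g]$, shows that
$$V(g)\le\|g\|^2,\qquad\text{and}\qquad V(g)\lesssim n^{-1}\|g\|^2\ \text{ if $g$ is supported in a cube of side }\lesssim n^{-1/d}. \tag{4}$$
The second bound uses Assumption 1. In the other direction, Assumption 2 provides many smooth functions on which the rule achieves no averaging.

**Lemma 1.** *Let Assumption 2 hold and put $\gamma:=2^{-d}$. For every $K\ge1$ there are functions $\chi_1,\dots,\chi_K$ and smooth functions $\phi_1,\dots,\phi_K$, all bounded by 1 in absolute value, such that*
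$$V(g)\ge\sum_{k=1}^K\langle g,\chi_k\rangle^2\quad(g\in L_2),\qquad \langle\phi_k,\chi_k\rangle\ge\gamma,\qquad |D^\beta\phi_k|\lesssim(Kn)^{|\beta|/d}\quad(|\beta|\le p).$$

*Proof.* By Parseval's identity, $V(g)$ is the sum of $|\hat g(k)|^2$ over the nonzero frequencies in the dual of the point set (see [4, 5]). For a shifted lattice, $\hat g(k)$ is the Fourier coefficient. For a net it is the Walsh coefficient. For a folded lattice it is the Fourier coefficient of the folded integrand, which equals $\int g(x)\prod_i\cos(\pi k_ix_i)\,dx$.

The dual is a subgroup of index at most $n$. Let $T$ be the least power of 2 with $T^d>Kn$. Some coset contains $K+1$ elements of $\{0,\dots,T-1\}^d$. Subtracting one of them from the others, digitwise in the case of a net, gives $K$ distinct nonzero dual frequencies with $\max_i|k_i|<T$.

For each such frequency, take $\phi=\chi=\cos(2\pi k\cdot x)$ in the shifted case, and $\phi=\chi=\prod_i\cos(\pi k_ix_i)$ in the folded case. For a net, let $\chi$ be the Walsh function, which is constant on dyadic cubes of side $1/T$. Obtain $\phi$ by multiplying $\chi$, on each such cube, by a scaled copy of a fixed smooth bump. The bump is supported in the interior of the cube, takes values in $[0,1]$ and has mean at least $1/2$. ∎

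## 3 Methodology

**Control Functionals for QMC.** A *fitting procedure* evaluates $f$ on a set $\mathbf u$ of at most $M$ points and returns some $f_M\in L_2$. Each point may depend on earlier values and on a random seed. The output may be any measurable function of the values and the seed. The seed is independent of the $v^i$.

The estimator (1) then has mean square error $\mathbb E\,V(f-f_M)$. We define the error $e$ of the procedure by
$$e^2:=\sup_{\|f\|_{H^\alpha}\le1}\mathbb E\,V(f-f_M).$$
We study its infimum over three classes:

- $e^{\rm det}$, over deterministic procedures;
- $e(\rho)$, over procedures whose training set always has mesh ratio at most $\rho$, where $\rho=\infty$ means no restriction;
- $e^{\rm iid}$, over procedures whose training set consists of $M$ independent uniform points.

**Theory: Deterministic Training Sets.** We first confirm, by the classical bump function argument [2], that the order $M^{-\alpha/d}$ cannot be improved if the shift is the only source of randomness.

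**Theorem 1.** *Under Assumptions 1–2, $e^{\rm det}\asymp M^{-\alpha/d}$.*

*Proof.* The upper bound follows from (3) and (4).

For the lower bound, apply Lemma 1 with $K=\lceil M/n\rceil$, so that $Kn\lesssim M$. Partition the domain into $J\asymp M$ equal cubes with centres $x_j$. Take $J/M$ large enough that $M/J\le\gamma/6$ and each $\phi_k$ varies by at most $\gamma/6$ on each cube. Let $\eta_j$ be scaled copies of a smooth bump, supported in the interiors of the cubes, with values in $[0,1]$ and mean at least $1-\gamma/6$.

For a set $\mathbf u$ of at most $M$ points, put
$$F_k:=\sum_{j:\ \eta_j=0\text{ on }\mathbf u}\phi_k(x_j)\,\eta_j. \tag{5}$$
Then $F_k$ vanishes on $\mathbf u$, and $\|F_k-\phi_k\|_{L_1}\le\gamma/2$. Hence $\langle F_k,\chi_k\rangle\ge\gamma/2$, while $\|F_k\|_{H^\alpha}\lesssim M^a$ by (2).

Let $\mathbf u$ be the set used for the zero integrand. The two integrands $\pm F_1/\|F_1\|_{H^\alpha}$ produce the same $f_M$. For one of them, $V(f-f_M)\ge\langle f-f_M,\chi_1\rangle^2\gtrsim M^{-2a}$. ∎

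**Theory: Randomised Training Sets.** Put $\rho_0:=12p\sqrt d$. The central result of the paper is the following.

**Theorem 2.** *Under Assumptions 1–2, uniformly over $\rho_0\le\rho\le\infty$,*
$$e(\rho)\asymp M^{-\alpha/d}\max\big\{(n\rho^{2\alpha})^{-\alpha/(2\alpha+d)},\ n^{-1/2}\big\}.$$
*The upper bound is attained by a linear, non-adaptive procedure. The lower bound holds for all $\rho\ge1$.*

We begin with the construction. It combines multilevel sampling [8] with a randomly chosen level [21]. The additional difficulty is that the finest residual must be sampled without bias, while no two training points may come too close.

*Two families of nodes.* Let $1/h$ and $L\ge0$ be integers, and put $s:=4^{-L}h$. The grid cubes of side $4^{-\ell}h$ have *level* $\ell$, and those of level 0 are called *cells*. For $i\in\{1,2\}$, let $P^i_\ell$ interpolate on each level-$\ell$ cube at the scaled copy of
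$$\{(j+i/3)/p:\ 0\le j<p\}^d.$$
Since $4\equiv1\pmod 3$, all nodes of $P_0^i,\dots,P_L^i$ lie in $G_i:=\frac sp(\mathbb Z+\frac i3)^d$.

Set $\iota(x):=1$ if the fractional part of $px_1/s$ is at least $1/2$, and $\iota(x):=2$ otherwise. Then $x$ is at distance at least $s/(6p)$ from $G_{\iota(x)}$. Define
$$P_\ell:=\tfrac12(P^1_\ell+P^2_\ell)\quad(\ell\le L),\qquad (P_{L+1}f)(x):=(P_L^{\iota(x)}f)(x),$$
$$D_\ell:=P_{\ell+1}-P_\ell\quad(0\le\ell\le L),\qquad Rf:=f-P_{L+1}f .$$
Choose $b$ so that $s/(2pb)$ is a positive integer. Then $S_bP_{L+1}=P_{L+1}$.

*The control functional.* For every cell $C$ draw, all independently:

- a uniform point $U_C\in C$;
- a level $\ell_C\in\{0,\dots,L\}$, with probabilities $\pi_\ell\propto(\ell+1)^{-2}$;
- a fair coin.

Let $B_C$ be the cube of level $\ell_C$ containing $U_C$. Put $X_C=1$ if the coin of $C$ shows heads and the coins of all other cells touching $C$ show tails. Otherwise put $X_C=0$. Then $\omega_C:=\mathbb EX_C\in[2^{-3^d},\frac12]$. On $C$ define
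$$f_M:=P_0^{\iota(U_C)}f+\frac{X_C}{\omega_C}\,h^d\,(Rf)(U_C)\,\kappa_b(\cdot,U_C)+\frac{1-X_C}{1-\omega_C}\,\frac{4^{d\ell_C}}{\pi_{\ell_C}}\,\mathbf 1_{B_C}\,D_{\ell_C}f . \tag{6}$$
Whichever term is switched off by $X_C$ is not evaluated. The result is piecewise polynomial, so $I[f_M]$ has a closed form.

*Proof of the upper bound in Theorem 2.* Formula (6) uses at most $\nu:=(3+2\cdot4^d)p^d$ values of $f$ per cell, all taken in that cell. We set $1/h=\lfloor(M/\nu)^{1/d}\rfloor$.

Distinct points of $G_1\cup G_2$ are at distance at least $s/(3p)$ from each other and from the cell boundaries. The point $U_C$ is used only if $X_C=1$. In that case all other points used in $C$ lie in $G_{\iota(U_C)}$, and $X_{C'}=0$ for every other cell $C'$ touching $C$. Therefore $q(\mathbf u)\ge s/(12p)$. Every cell contains a training point, so $h(\mathbf u)\le\sqrt d\,h$. The mesh ratio is thus at most $\rho_04^L$.

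Let $\|f\|_{H^\alpha}\le1$. The three terms of (6) have expectations $P_0f$, $S_bRf$ and $\sum_\ell D_\ell f$. Hence
$$\mathbb Ef_M=P_{L+1}f+S_bRf=S_bf .$$
Applying (3) to the three terms in turn, and using $2\alpha>d$, we get
$$\mathbb E\|f_M-f\|^2\lesssim h^{2\alpha}+(h/b)^ds^{2\alpha}+\sum_{\ell=0}^L(\ell+1)^24^{d\ell}(4^{-\ell}h)^{2\alpha}\lesssim h^{2\alpha}+(h/b)^ds^{2\alpha}.$$

The functions $\xi_C:=\mathbf 1_C(f_M-S_bf)$ are centred. Two of them are independent unless their cells are within two steps of each other in every coordinate. Since $h\lesssim n^{-1/d}$, (4) gives
$$\mathbb EV\Big(\sum_C\xi_C\Big)\le5^d\sum_C\mathbb EV(\xi_C)\lesssim n^{-1}\,\mathbb E\|f_M-S_bf\|^2\le n^{-1}\,\mathbb E\|f_M-f\|^2 .$$
The bias contributes $V(f-S_bf)\lesssim b^{2\alpha}$. Writing $\sigma:=4^L$ and $t:=h/b$, we obtain
$$\mathbb EV(f-f_M)\lesssim h^{2\alpha}\big(t^{-2\alpha}+n^{-1}+n^{-1}t^d\sigma^{-2\alpha}\big). \tag{7}$$

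Let $\sigma$ be the largest power of 4 not exceeding $\min\{\rho/\rho_0,\ n^{d/(4\alpha^2)}\}$. Then $\sigma^d\le n$, so $t_*:=(n\sigma^{2\alpha})^{1/(2\alpha+d)}\ge\sigma$. Let $t$ be the least multiple of $2p\sigma$ with $t\ge t_*$. This choice is admissible, and $t\asymp t_*$.

The bracket in (7) is now $\lesssim(n\sigma^{2\alpha})^{-2\theta}+n^{-1}$. Either $\sigma\asymp\rho$, or $\sigma\asymp n^{d/(4\alpha^2)}$ and both terms are of order $n^{-1}$. ∎

For the lower bound we average over integrands, following Bakhvalov [2]. We use a Gaussian prior, as is standard in nonparametric estimation [20].

**Lemma 2.** *Suppose that*
$$V(g)\ge\sum_{k=1}^K\mu_k^2\langle g,\chi_k\rangle^2\qquad(g\in L_2). \tag{8}$$
*Let $\{g_j\}$ be a finite family with $\sum_j\|g_j\|_{H^\alpha}^2\lesssim1$, and write $g_z:=\sum_jz_jg_j$. Call a set $\mathbf u$ $\delta$-blind if, for each $k$, there is $z\ne0$ such that $g_z$ vanishes on $\mathbf u$ and $\langle g_z,\chi_k\rangle\ge\delta|z|$. If, for every integrand, the training set is $\delta$-blind with probability at least $1/2$, then $e^2\gtrsim\delta^2\sum_k\mu_k^2$.*

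*Proof.* Take $f=c\,g_Z$, where $Z$ is standard Gaussian. By Markov's inequality we can choose $c\gtrsim1$ so that $\mathbb P(\|f\|_{H^\alpha}>1)\le1/48$.

Condition on the seed and on the observed values. Each training point is determined by the seed and the earlier values. By induction over the evaluations, $Z$ is conditionally Gaussian, and its covariance is the orthogonal projection onto $\{z:g_z=0\text{ on }\mathbf u\}$. If $\mathbf u$ is $\delta$-blind, each $\langle f,\chi_k\rangle$ therefore has conditional variance at least $c^2\delta^2$.

The conditioning fixes $f_M$. So the vector $Y$ with entries $\mu_k\langle f-f_M,\chi_k\rangle$ is conditionally Gaussian, and for $\delta$-blind $\mathbf u$ its conditional second moment is at least $c^2\delta^2\sum_k\mu_k^2$. Every Gaussian vector, whatever its mean, satisfies $\mathbb E|Y|^4\le3(\mathbb E|Y|^2)^2$. By the Paley–Zygmund inequality,
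$$V(f-f_M)\ge|Y|^2\ge\tfrac12c^2\delta^2\sum_k\mu_k^2$$
with conditional probability at least $1/12$.

This inequality and $\|f\|_{H^\alpha}\le1$ hold together with probability at least $\frac1{24}-\frac1{48}$. Taking expectations over that event proves the lemma. ∎

The next lemma makes the imitation of noise precise. Given $r>0$, call $u'\in\mathbf u$ a *neighbour* of $u\in\mathbf u$ if $0<|u-u'|\le2\sqrt d\,r$. We measure the crowding of $\mathbf u$ by
$$W_r(\mathbf u):=\sum_{u\in\mathbf u}w(u)^2,\qquad w(u):=\prod_{u'\text{ neighbour of }u}\frac{10\sqrt d\,r}{|u-u'|}\ \ge1 .$$

**Lemma 3.** *Suppose that (8) holds with $|\chi_k|\le1$. Let the functions $\phi_k$ and the number $\tau>0$ satisfy*
$$|\phi_k|\le1,\qquad \langle\phi_k,\chi_k\rangle\ge\gamma,\qquad \tau^2\sum_k\|\phi_k\|_{H^\alpha}^2\lesssim1.$$
*Let $1/r$ be an integer with $8M(2r)^d\le\gamma$. If, for every integrand, $W_r(\mathbf u)\le4M$ with probability at least $1/2$, then*
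$$e^2\gtrsim\min\{\tau^2,\ r^{2\alpha}/M\}\sum_k\mu_k^2 .$$

*Proof.* Fix $\psi\in C_c^\infty((-1,1)^d)$ with values in $[0,1]$ and equal to 1 on $[-\frac12,\frac12]^d$. Let $x_j$ be the centres of the grid cubes of side $r$. We apply Lemma 2 to the family consisting of the functions $\tau\phi_k$ and
$$g_{j,\beta}(x):=r^\alpha2^{-|\beta|}\,y^\beta\psi(y),\qquad y=(x-x_j)/r,\quad|\beta|\le M .$$
By (2), $\|g_{j,\beta}\|_{H^\alpha}\lesssim r^{d/2}2^{-|\beta|}(1+|\beta|)^p$. The squared norms therefore have a bounded sum.

Assign each $u\in\mathbf u$ to a grid cube $j$ containing it, and let $m(u)$ be its number of neighbours. The function
$$\Psi_u(x):=\psi(y)\prod_{u'\text{ neighbour of }u}\frac{(x-u')\cdot(u-u')}{|u-u'|^2}$$
equals 1 at $u$ and vanishes on the rest of $\mathbf u$.

Give polynomials $\sum c_\beta y^\beta$ the submultiplicative norm $\sum2^{|\beta|}|c_\beta|$. Since $|x_j-u'|\le\frac52\sqrt d\,r$, the factor belonging to $u'$ has norm at most $5\sqrt d\,r/|u-u'|$. Hence $|\Psi_u|\le w(u)$. Moreover, $\Psi_u$ is a combination of the $g_{j,\beta}$ whose coefficient vector $z^u$ satisfies
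$$|z^u|\le r^{-\alpha}2^{-m(u)}w(u).$$

Now let $W_r(\mathbf u)\le4M$, and consider
$$g_z=\phi_k-\sum_{u\in\mathbf u}\phi_k(u)\Psi_u,$$
which vanishes on $\mathbf u$. Vectors $z^u$ from different cubes are orthogonal, and at most $1+m(u)$ points are assigned to the cube of $u$. By the Cauchy–Schwarz inequality within each cube,
$$|z|^2\le\tau^{-2}+\sum_u(1+m(u))|z^u|^2\le\tau^{-2}+4Mr^{-2\alpha}.$$
Also $\sum_u\|\Psi_u\|_{L_1}\le(2r)^dW_r(\mathbf u)\le\gamma/2$, so $\langle g_z,\chi_k\rangle\ge\gamma/2$. Thus $\mathbf u$ is $\delta$-blind with $\delta^2\asymp\min\{\tau^2,r^{2\alpha}/M\}$. ∎

*Proof of the lower bound in Theorem 2.* First consider an arbitrary procedure. Apply Lemma 2 with $\mu_k=1$, $K=\lceil M/n\rceil$ and the family $M^{-a}\eta_j$ from the proof of Theorem 1. By (2), its squared norms have a bounded sum. The functions (5) have $|z|^2\le JM^{2a}$, so every training set is $\delta$-blind with $\delta^2\asymp M^{-2a-1}$. Hence
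$$e^2\gtrsim KM^{-2a-1}\ge M^{-2a}n^{-1}.$$

Next suppose that $r$ and the training set meet the conditions of Lemma 3. For any $K$, Lemma 1 and (2) allow $\mu_k=1$ and $\tau^2=K^{-1}(Kn)^{-2a}$. Therefore
$$e^2\gtrsim\min\{(Kn)^{-2a},\ Kr^{2\alpha}/M\}.$$
The two terms agree at $K_*=(Mr^{-2\alpha}n^{-2a})^{1/(2a+1)}$. We have $K_*\gtrsim1$, because $r^{-d}\ge M\gtrsim n$. Taking $K=\lceil K_*\rceil$ gives
$$e\gtrsim\Big(\frac{r^{2\alpha}}{nM}\Big)^{\theta}. \tag{9}$$

Comparing volumes shows that $h(\mathbf u)\gtrsim M^{-1/d}$. A mesh ratio of at most $\rho<\infty$ therefore forces $q(\mathbf u)\gtrsim M^{-1/d}/\rho$. Choose $r\asymp M^{-1/d}/\rho$ with a sufficiently small constant. Then no point has a neighbour, so $W_r(\mathbf u)\le M$. Now (9) gives $e\gtrsim M^{-a}(n\rho^{2\alpha})^{-\theta}$. ∎

Unknown smoothness is one of the situations that motivates [17]. Theorem 2 gives the exact amount of clustering that this situation requires.

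**Corollary 1.** *Let Assumptions 1–2 hold, let $M\asymp n\asymp N$, and let $d/2<\alpha_L\le\alpha_U$. There is one linear procedure, of mesh ratio $O(N^{d/(4\alpha_L^2)})$, whose error is $O(N^{-\alpha/d-1/2})$ for every $\alpha\in[\alpha_L,\alpha_U]$. No procedure of mesh ratio $o(N^{d/(4\alpha_L^2)})$ has this property.*

*Proof.* Take $p\ge\alpha_U$, and tune $\sigma$ and $t$ for $\alpha_L$ and $\rho=\infty$. The bracket in (7) is $O(n^{-1})$ at $\alpha=\alpha_L$, and it does not increase with $\alpha$. The converse is Theorem 2 at $\alpha=\alpha_L$. ∎

*Remark:* The CF in (6) is discontinuous, but it lies in a fixed finite-dimensional space. Multiplying it by a smooth cut-off that vanishes very near the faces of the $b$-grid makes it smooth, with an arbitrarily small change in the error.

*Remark:* Scrambling behaves differently. For Owen-scrambled nets of bounded quality parameter, $V(g)\lesssim n^{-1}\|g\|^2$ for all $g\in L_2$ [19]. Interpolation on a deterministic grid then already gives the error $O(M^{-\alpha/d}n^{-1/2})$.

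**Theory: Independent Training Points.** Independent uniform points typically have a mesh ratio of order at least $M^{1/d}$, which exceeds the threshold in Corollary 1. For $d\ge2$, however, their accidental clusters are too rare to change the exponent.

**Theorem 3.** *Under Assumptions 1–2 and for $d\ge3$,*
$$e^{\rm iid}\asymp M^{-\alpha/d}\,n^{-\alpha/(2\alpha+d)}.$$
*The upper bound holds for all $d\ge1$. For $d=2$, the lower bound holds with the additional factor $(\log M)^{-\alpha^2/(2\alpha+2)}$.*

*Proof.* For $d\ge3$ the function $|x|^{-2}$ is locally integrable. Conditioning on one point gives
$$\mathbb EW_r(\mathbf u)\le M\Big(1+\int_{|x|\le2\sqrt dr}\frac{100\,d\,r^2}{|x|^2}\,dx\Big)^{M}\le M\exp(CMr^d).$$
Take $r\asymp M^{-1/d}$ with a sufficiently small constant. The right side is then at most $4M/3$, so $\mathbb P(W_r>4M)\le1/3$. The lower bound follows from (9).

For $d=2$, the probability that some pair is closer than $M^{-2}$ is at most $1/6$. Omit such pairs from the definition of $W_r$. The integral is then $O(r^2\log M)$, and the same argument applies with $r^2\asymp1/(M\log M)$.

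For the upper bound we use the iterated projection scheme of [11, 23]. Let $\|f\|_{H^\alpha}\le1$, and let $g$ lie in the range of $S_b$. From $m$ fresh points form
$$g^+:=g+\frac1m\sum_{i=1}^m(f-g)(u^i)\,\kappa_b(\cdot,u^i).$$
Its mean is $S_bf$. Splitting into bias and variance gives
$$\mathbb E\|f-g^+\|^2\le Cb^{2\alpha}+\frac{C\|f-g\|^2}{mb^d},\qquad \mathbb EV(f-g^+)\lesssim b^{2\alpha}+\frac{\|f-g\|^2}{nmb^d}.$$
The second bound uses (4) and requires $b\lesssim n^{-1/d}$.

Start from $g=0$. For $j=0,1,\dots$, apply this step with $b=2^{-j}$ and $m=\lceil2^{2\alpha+1}C\rceil2^{jd}$, for as long as at most $M/2$ points are used in total. By induction the mean square $L_2$ error after step $j$ is $\lesssim2^{-2\alpha j}$. At the end it is $\lesssim M^{-2a}$.

Apply one further step with the remaining points and a finer dyadic $b\asymp M^{-1/d}n^{-1/(2\alpha+d)}$. The second bound gives $\mathbb EV(f-g^+)\lesssim M^{-2a}n^{-2\theta}$. ∎

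**General Shifted Point Sets.** For periodic integrands and quasi-uniform training sets, both assumptions can be removed. Let $x^1,\dots,x^n$ be arbitrary points, shifted modulo 1 by a uniform random vector. Put
$$\mu_k:=\Big|\frac1n\sum_{j=1}^n\exp(2\pi\mathrm i\,k\cdot x^j)\Big|,\qquad \mathcal K_\lambda:=\{k\in\mathbb Z^d\setminus\{0\}:\ \mu_k>\lambda|k|^\alpha\}.$$

**Theorem 4.** *Replace $H^\alpha$ by the periodic Sobolev space, and measure the mesh ratio on the torus. For each fixed $\rho\in[\rho_0,\infty)$,*
$$e(\rho)^2\asymp\inf_{\lambda>0}\Big\{\lambda^2+M^{-2\alpha/d-1}\sum_{k\in\mathcal K_\lambda}\mu_k^2\Big\}.$$
*The constants may depend on $\rho$, but not on the point set or on $n$. No relation between $n$ and $M$ is required.*

The proof is in the Supplement. The right side is the bias–variance trade-off that would arise if each Fourier coefficient of $f$ were observed with noise of variance $M^{-2\alpha/d-1}$.

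**Choice of Kernel.** The CF in [17] is the minimum-norm interpolant in a Hilbert space $H_*$ that is norm-equivalent to $H^{\alpha_U}$, where $\alpha_U\ge\alpha$. For lattices, this CF gains nothing in order when a space-filling training set is randomised or clustered.

**Proposition 1.** *Let the rule be a shifted lattice, with or without folding, and fix $H_*$ as above. Let $f_M$ be the minimum-norm interpolant on any training set, possibly random and adaptive, that always satisfies $h(\mathbf u)\le A'M^{-1/d}$. Then $e\gtrsim M^{-\alpha/d}$ for large $M$, with constants that also depend on $H_*$ and $A'$.*

The proof is in the Supplement. It shows that the interpolant suppresses high frequencies which the lattice aliases. The narrow spikes in (6) serve to estimate these frequencies.

## 4 Illustration

For $M\asymp n$, Theorems 1–2 give the following exact orders. The last column is the least order of mesh ratio at which the unrestricted rate is attained.

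| $d$ | $\alpha$ | Deterministic | Random, quasi-uniform | Random, unrestricted | Mesh ratio needed |
|---|---|---|---|---|---|
| 1 | 1 | $N^{-1}$ | $N^{-4/3}$ | $N^{-3/2}$ | $N^{1/4}$ |
| 1 | 2 | $N^{-2}$ | $N^{-12/5}$ | $N^{-5/2}$ | $N^{1/16}$ |
| 2 | 2 | $N^{-1}$ | $N^{-4/3}$ | $N^{-3/2}$ | $N^{1/8}$ |
| 3 | 2 | $N^{-2/3}$ | $N^{-20/21}$ | $N^{-7/6}$ | $N^{3/16}$ |

These are asymptotic worst-case statements. The constants in (6) have not been optimised, and we make no claim about performance at small $N$.

## 5 Discussion

A CF can raise a fixed, well-spread, randomly shifted rule to the optimal randomised rate, given only a range for the smoothness. For lattices and digital nets, this requires a training set that is both random and clustered. Theorem 2 quantifies each intermediate degree of clustering.

The lower bounds concern estimators of the form (1), with $f_M$ independent of the shift. They do not apply to every use of the same function values. Indeed, (10) below, taken at $k=0$, shows that $I[f_M]$ alone can attain the optimal rate from a random quasi-uniform set. The cost of (1) is that the CF must cancel the quadrature error as a function of the shift, which is a parametric integration problem.

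The same mechanism applies to ordinary parametric integration. Corollary 2 in the Supplement shows that quasi-uniform samples lose a power of $M$ there too, as do independent uniform samples when $d\ge3$. This contrasts with the optimality of independent samples for integration and approximation [12].

Several questions remain open here. We have not determined $e^{\rm iid}$ for $d=1$, or its logarithmic factor for $d=2$. For shifted Halton points in $d\ge2$ our upper bounds apply, and Theorem 4 reduces the periodic quasi-uniform case to exponential sums, but we have not evaluated those sums. Spaces of dominating mixed smoothness are not treated.

## Supplementary Text

Throughout, $\varepsilon:=M^{-a-1/2}$.

*Proof of Theorem 4.* Here $V(g)=\sum_{k\ne0}\mu_k^2|\hat g(k)|^2$, and each $\mathcal K_\lambda$ is finite and symmetric. The construction (6) and the functions in Lemma 3 are local. They carry over to the torus when distances and adjacency of cells are taken periodically.

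For the upper bound, use (6) with $L=0$ and $b^\alpha\le\varepsilon$, and let $\|f\|_{H^\alpha}\le1$. Since $\|\kappa_b(\cdot,x)\|_{L_1}\lesssim1$, the second term of (6) has mean square $L_1$ norm $\lesssim h^d\|\mathbf 1_CRf\|^2$. For the other terms we use $\|\mathbf 1_Cg\|_{L_1}^2\le h^d\|\mathbf 1_Cg\|^2$. The finite-range dependence between cells and (3) then give, for every $k$,
$$\mathbb E|\hat f_M(k)-\hat f(k)|^2\lesssim b^{2\alpha}+\sum_C\mathbb E\|\mathbf 1_C(f_M-f)\|_{L_1}^2\lesssim b^{2\alpha}+h^{d+2\alpha}\lesssim\varepsilon^2. \tag{10}$$
This estimate does not use periodicity.

Take as the CF the Fourier series of $f_M$ restricted to $\mathcal K_\lambda$. The retained frequencies contribute $\lesssim\varepsilon^2\sum_{\mathcal K_\lambda}\mu_k^2$ to the mean square error. The others contribute at most $\lambda^2\sum_k|k|^{2\alpha}|\hat f(k)|^2\lesssim\lambda^2$.

For the lower bound, let $\mathcal R$ be the infimum in the theorem, which we may assume is positive. Put $\lambda^2=\mathcal R/2$ and $\Sigma:=\sum_{\mathcal K_\lambda}\mu_k^2$. The definition of $\mathcal R$ gives $\varepsilon^2\Sigma\ge\lambda^2$. Hence $\tau^2:=\lambda^2/\Sigma$ satisfies
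$$\tau^2\le\varepsilon^2,\qquad \tau^2\sum_{k\in\mathcal K_\lambda}|k|^{2\alpha}\le\tau^2\Sigma/\lambda^2=1 .$$
Apply Lemma 3 with $\phi_k=\chi_k=\cos(2\pi k\cdot x)$ for $k\in\mathcal K_\lambda$. Take $r\asymp M^{-1/d}$ small enough that the condition on $r$ holds and no training point has a neighbour. This gives $e^2\gtrsim\tau^2\Sigma=\mathcal R/2$. ∎

*Proof of Proposition 1.* Let $B$ be a large constant and put $T:=BM^{1/d}$. Until $B$ is fixed, implied constants do not depend on it.

The proof of Lemma 1 gives a nonzero dual frequency of length $\lesssim n^{1/d}$. Some integer multiple $k$ of it satisfies $T\le|k|\le2T$. Let $\phi$ be the corresponding cosine or product of cosines, so that $V(g)\ge\langle g,\phi\rangle^2$ and $\|\phi\|^2\ge\gamma$. Let $\phi_M$ be its interpolant on any admissible set $\mathbf u$.

Mollify the indicator of the $1/T$-neighbourhood of $\mathbf u$ at scale $1/T$. This gives a function $\eta$ equal to 1 on $\mathbf u$, with $|D^\beta\eta|\lesssim T^{|\beta|}$ and support of volume $\lesssim B^{-d}$. The function $\eta\phi$ also interpolates $\phi$. Minimality and (2), applied with order $\alpha_U$, yield
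$$\|\phi_M\|_{H^{\alpha_U}}\lesssim B^{-d/2}T^{\alpha_U}. \tag{11}$$

We use the following zeros inequality ([1], extending [10]). If $\alpha_U>d/2$, $h(\mathbf u)$ is sufficiently small, and $g\in H^{\alpha_U}$ vanishes on $\mathbf u$, then $\|g\|\lesssim h(\mathbf u)^{\alpha_U}\|g\|_{H^{\alpha_U}}$. Applied to $\phi-\phi_M$, it gives $\|\phi_M\|\lesssim B^{\alpha_U}$.

Choose $\zeta\in C_c^\infty((0,1)^d)$, independent of $M$, with values in $[0,1]$ and $\|1-\zeta\|\le B^{-\alpha_U-d/2}$. Then
$$|\langle\phi_M,(1-\zeta)\phi\rangle|\lesssim B^{-d/2}.$$

The function $\phi$ is an average of complex exponentials whose frequencies have length at least $T/2$. The Fourier transform of $\zeta$ decays faster than any power, and $\|\zeta\|\le1$. Hence $\|\zeta\phi\|_{H^{-\alpha_U}(\mathbb R^d)}\lesssim T^{-\alpha_U}$, with a constant independent of $\zeta$, once $M$ is large enough in terms of $\zeta$. Extending $\phi_M$ to $\mathbb R^d$ and using (11), we obtain
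$$|\langle\phi_M,\zeta\phi\rangle|\lesssim B^{-d/2}.$$

Now fix $B$ so large that $|\langle\phi_M,\phi\rangle|\le\gamma/2$. Then $V(\phi-\phi_M)\ge\gamma^2/4$ for every admissible $\mathbf u$. Since $\|\phi\|_{H^\alpha}\lesssim M^a$, the integrand $\phi/\|\phi\|_{H^\alpha}$ has RMSE $\gtrsim M^{-a}$. ∎

**Corollary 2.** *Let $d=d_1+d_2$ with $d_1,d_2\ge1$, and let $\alpha>d/2$. Consider approximating $\mathcal Tf:=\int_{[0,1]^{d_2}}f(\cdot,y)\,dy$ in $L_2([0,1]^{d_1})$ from $M$ values of $f$, where $\|f\|_{H^\alpha}\le1$. Every method whose sample has bounded mesh ratio has worst-case RMSE*
$$\gtrsim M^{-a-a\,d_2/(2\alpha+d_1)}.$$
*For $d\ge3$ the same bound holds for independent uniform samples. Unrestricted samples achieve the smaller order $M^{-a-a\,d_2/(2\alpha)}$.*

*Proof.* Put $V(g):=\|\mathcal Tg\|^2$. Every output can be written as $\mathcal Tf_M$, with $f_M$ constant in $y$. Lemmas 2–3 use no property of $V$ other than (8).

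Inequality (8) holds with $\mu_k=1$ for $K$ functions $\phi_k=\chi_k=\cos(2\pi k\cdot x)$, where $0\ne k\in\mathbb Z^{d_1}$ and $|k|\lesssim K^{1/d_1}$. As in Theorems 2–3, both kinds of sample allow $r\asymp M^{-1/d}$. Lemma 3 therefore gives $e^2\gtrsim\min\{K^{-2\alpha/d_1},K\varepsilon^2\}$. Optimising over $K$ yields $e\gtrsim\varepsilon^{2\alpha/(2\alpha+d_1)}$, which is the stated lower bound.

The last assertion is the familiar multilevel rate (cf. [8]). It also follows from (6). We have $V(g)\le\|g\|^2$ in general, and $V(g)\le h^{d_2}\|g\|^2$ when $g$ is supported in one cell. So (7) holds with $h^{-d_2}$ in place of $n$, and the choice of parameters for $\rho=\infty$ gives the error $O(h^{\alpha+d_2/2})$. ∎
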